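# Learning in Inventory Competition with General Substitution: Three Firms Converge, Four Need Not

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study infinite-horizon inventory competition in which customers who meet a stockout may try other firms in any order, and in proportions that vary from period to period. Each firm knows only its critical fractile, observes only its own sales, and adjusts its base-stock level by gradient steps of order $t^{-p}$, with $3/4<p\le1$. We assume regularity of the demand densities but place no bound on the strength of substitution, so there may be many equilibria. We prove that, with at most three firms, the decisions converge to an equilibrium with probability one. The number three is sharp. For any choice of gains, there is a four-firm market with a unique equilibrium in which, with probability one, this rule fails to converge. So does the sample-quantile rule, which observes total demand. With $n$ firms, the mean learning dynamics can reproduce any polynomial vector field in dimension $n-2$ that points inward on large spheres. When $n$ is unrestricted, computing an equilibrium to inverse-polynomial accuracy is PPAD-hard.

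## I. INTRODUCTION

Sellers of substitutable goods compete through their stocks, since a customer turned away by one may buy from another. The equilibria of this game are studied in [2]–[6]. Zeinalzadeh, Alptekinoğlu and Arslan [1] asked whether firms that know almost nothing about the game can find an equilibrium by playing it. They proved that two firms can, if each observes its total demand and stocks up to a sample quantile of it. They left the case of sales observations open.

Later work has weakened the informational requirements. Rakhshan [7] treats two firms that observe sales and know the demand distributions. Jordan, Lin and Zhou [8] allow any number of newsvendors with sales data, provided that the game is strongly monotone. Li and Mehrotra [9] assume tâtonnement stability, and [10] proves strict monotonicity for particular newsvendor games. (We have not been able to consult the related thesis [11].) The results in [1] and [7]–[10] all rest on a structure that makes the equilibrium unique and stable. That structure can be lost once customers try several stores, or once the share who switch varies with demand, as the models of [3] and [4] allow.

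We ask what remains true without it. Under regularity conditions on demand, the answer depends on the number of firms.

- Up to three firms always learn an equilibrium from their sales, whatever customers do after a stockout (Theorem 1).
- Four firms may fail with probability one, under the same rule and under the rule of [1], even when the equilibrium is unique (Theorem 2).
- The mean learning dynamics of $n$ firms can reproduce any inward-pointing polynomial field in dimension $n-2$ (Theorem 3).
- For unrestricted $n$, computing an accurate equilibrium is PPAD-hard (Theorem 4).

The reason for the threshold is conservation of customers. One more unit at a rival takes at most one unit of demand from a firm. We show that this makes the mean dynamics shrink $(n-1)$-dimensional volume. For three firms it shrinks area, and from this we construct a Lyapunov function that serves as a potential for the game.

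Several tools are borrowed. The sales rule is the single-firm rule of [12], [13]. That area contraction forces noiseless trajectories of $C^1$ fields to converge is due to Smith [14] and to Li and Muldowney [15]. We need a quantitative statement that tolerates noise and Lipschitz fields, and we know of no earlier version of the one in Lemma 3. We use the ODE method [16], a Łojasiewicz-type argument as in [17], and an escape argument in the manner of [18], [19]. Theorem 3 is an analogue of Smale's theorem on competing species [20], and Theorem 4 reduces from the threshold games of [21].

Throughout, $\mathbf e_i$ is the $i$-th unit vector, $\mathbf 1$ is the vector of ones, $|\cdot|$ is the Euclidean norm, and $I\{\cdot\}$ is an indicator. The vector $y_{-i}$ omits coordinate $i$. The letters $C$ and $c$ denote positive constants that may change from line to line.

## II. MODELS

### A. A Single-Period Inventory Competition Model

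There are $n\ge2$ firms, with inventory levels $y\in\mathbb R^n_+$. A period consists of a finite sequence of *visits*, each addressed to one firm. A visit requests a fresh demand plus given fractions of the quantities left unmet at earlier visits. The fractions passed on from any one visit sum to at most one, and the remainder is lost. The firm fills as much of each request as its remaining stock allows.

The sequence of visits, the fresh demands and the fractions are random. Their joint law is arbitrary but does not depend on $y$. This covers the fixed-fraction model of [1], [2], [5] and the sequential customers of [4].

Let $d_i$ be the total fresh demand at firm $i$. Its *total demand* $\bar d_i(y_{-i})\ge d_i$ is the amount it would sell with unlimited stock. The following sample-path facts, in the spirit of [4], are proved in Appendix A.

**Lemma 1.** Firm $i$ sells $s_i=\min\{y_i,\bar d_i(y_{-i})\}$. For $j\ne i$, raising $y_j$ by $\sigma\ge0$ lowers $\bar d_i$ by an amount in $[0,\sigma]$.

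We write $F_i(y):=P[\bar d_i(y_{-i})<y_i]$ for the in-stock probability.

### B. An Infinite-Horizon Inventory Competition Model

In period $t$, firm $i$ holds $x_{i,t}$ and orders up to $y_{i,t}\ge x_{i,t}$. It sells $s_{i,t}$ and carries over $x_{i,t+1}=y_{i,t}-s_{i,t}$. Its profit is $r_is_{i,t}-h_ix_{i,t+1}-c_i(y_{i,t}-x_{i,t})$, and its discount factor is $\delta_i$. Its critical fractile is
$$\gamma_i:=\frac{r_i-c_i}{r_i+h_i-\delta_ic_i}.$$

**Assumption 1.** For every $i$:

1. $r_i>c_i\ge0$, $h_i\ge0$, $c_i+h_i>0$ and $\delta_i\in(0,1)$. Thus $\gamma_i\in(0,1)$.
2. The periods are iid, and $0<d_i<\infty$ almost surely.
3. $\bar d_i(y_{-i})$ has a density bounded by a constant $K$, uniformly in $y_{-i}$.

By Lemma 1, $F$ is then Lipschitz and nondecreasing, and
$$0\le\partial_jF_i\le\partial_iF_i\le K\quad\text{a.e., for } j\ne i. \tag{1}$$
The next assumption asks only that the middle inequality be strict on the relevant range.

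**Assumption 2.** There are $0<\ell<L$ and $m>0$ such that, for all $i\ne j$:

1. $P[d_i<\ell]<\gamma_i<F_i(\ell\mathbf 1+(L-\ell)\mathbf e_i)$.
2. $\partial_iF_i\ge\partial_jF_i+m$ a.e. on a neighborhood of $[\ell,L]^n$.

Under Assumption 1, part 1 holds for small $\ell$ and large $L$. Part 2 holds for every substitution behavior if $(d_1,\dots,d_n)$ has a continuous density that is positive on $\mathbb R^n_{++}$, as in [1]. Indeed, $\bar d_i=d_i$ whenever $d_k\le y_k$ for all $k\ne i$, so Lemma 1 gives
$$F_i(y+\sigma\mathbf e_i)-F_i(y+\sigma\mathbf e_j)\ge P[y_i\le d_i<y_i+\sigma,\ d_k\le y_k\ \forall k\ne i].$$

## III. EQUILIBRIUM STRATEGIES IN INVENTORY COMPETITION

Following [6] and [1], let $\tilde\Gamma$ be the single-period game with payoffs
$$\tilde g_i(y):=(r_i-c_i)y_i-(r_i+h_i-\delta_ic_i)\,E\big[(y_i-\bar d_i(y_{-i}))^+\big].$$

**Proposition 1.** Let Assumptions 1 and 2 hold. The equilibria of $\tilde\Gamma$ are the solutions of $F(y)=\gamma$. They form a nonempty subset of $(\ell,L)^n$. If $y^*$ is one of them and $x_1\le y^*$, then the strategies $y_{i,t}=\max\{x_{i,t},y_i^*\}$ are an equilibrium of the infinite-horizon game.

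The argument is standard and is recalled in Appendix A. From now on, "equilibrium" refers to $\tilde\Gamma$.

## IV. LEARNING IN INFINITE-HORIZON INVENTORY COMPETITION

Under the *sales rule*, firm $i$ keeps a target $z_{i,t}\ge0$ and sets
$$y_{i,t}=\max\{x_{i,t},z_{i,t}\},\qquad z_{i,t+1}=\Big(z_{i,t}+a_it^{-p}\big(\gamma_i-I\{s_{i,t}<z_{i,t}\}\big)\Big)^+. \tag{2}$$
The gains $a_i>0$ are arbitrary, and the exponent $p\in(1/2,1]$ is common to all firms. A firm needs no information about demand or about its rivals. The mean dynamics of (2) are $\dot y=f(y)$, where
$$f_i(y):=a_i\big(\gamma_i-F_i(y)\big).$$

The *sample-quantile rule* of [1] uses total demands. It sets
$$y_{i,t+1}=\max\{x_{i,t+1},q_{i,t}\}, \tag{3}$$
where $q_{i,t}$ is the $\lceil\gamma_it\rceil$-th smallest of $\bar d_{i,1},\dots,\bar d_{i,t}$. Initial conditions are arbitrary under both rules.

### A. At Most Three Firms

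Let $\mathrm{gap}(y):=\sum_i\big[\max_{\sigma\ge0}\tilde g_i(\sigma,y_{-i})-\tilde g_i(y)\big]$. Our main result is proved in Appendices B and C.

**Theorem 1.** Let $n\le3$, let Assumptions 1 and 2 hold, and let the firms use (2). With probability one:

1. The distance from $y_t$ to the set of equilibria tends to zero, and $\sum_{t\le T}\mathrm{gap}(y_t)=o(T^p)$.
2. If $p>3/4$, then $y_t$ converges to a single, possibly random, equilibrium.

### B. Four or More Firms

In a *route market*, each firm has a fixed list of rivals, its route. First-choice customers are served first. Then those turned away by firm 1, by firm 2, and so on, follow the corresponding route until they are served or the route ends. As in [1], only first-choice demand is random.

**Theorem 2.** For any gains $a_1,\dots,a_4>0$, there is a four-firm route market that satisfies Assumptions 1 and 2, has a unique equilibrium, and has
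$$P[\,y_t\text{ converges}\,]=0.$$
This holds under (2) for every $p\in(1/2,1]$, and under (3), from all initial conditions.

**Theorem 3.** Let $n\ge3$, and let $\psi$ be a polynomial vector field on $\mathbb R^{n-2}$ with $v\cdot\psi(v)<0$ for all large $|v|$. There are an $n$-firm market satisfying Assumptions 1 and 2, an $(n-2)$-dimensional plane $\Sigma$, an affine map $\Pi:\mathbb R^n\to\mathbb R^{n-2}$ that is bijective on $\Sigma$, and $c>0$, with the following properties.

1. The equilibria are the points of $\Sigma$ that $\Pi$ maps to zeros of $\psi$.
2. Under (2) with all $a_i=1$, almost surely $y_t$ approaches $\Sigma$, and $v_t:=\Pi z_t$ is bounded and satisfies
$$v_{t+1}=v_t+t^{-p}\big(c\,\psi(v_t)+\xi'_t+o(1)\big),$$
where the $\xi'_t$ are bounded martingale differences.

Taking $n=3$ shows that the markets of Theorem 1 can have any finite number of equilibria, including unstable ones. With five firms, the mean dynamics can be the Lorenz system. The dimension $n-2$ is the natural limit: for smooth $f$, inequality (11) below shows that $(n-1)$-dimensional volume shrinks exponentially.

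**Theorem 4.** Consider $n$-firm route markets that satisfy Assumptions 1 and 2 and whose demand is an explicit mixture of uniform laws with rational parameters. It is PPAD-hard to find $y$ with $|F_i(y)-\gamma_i|\le1/(30n^2)$ for all $i$.

Theorems 2–4 are proved in Appendices D–F.

### C. An Illustrative Example

All our negative results start from the following route markets. Let $S_i$ be the set of firms whose route contains $i$. Put $Y:=3n+2$ and $u:=y-Y\mathbf 1$, and call $[Y-1,Y+1]$ the *window*.

Choose $\rho_i\in(0,1/4]$ and put $\pi:=1/(n+\sum_i\rho_i)$. Choose continuous, piecewise linear cdfs $H_i$ that increase strictly from 0 to 1 on the window. Each period has one of $2n$ types, and demands are independent given the type.

- Type $A_i$ has probability $\pi$. The demand $d_i$ has cdf $H_i$, and all other demands are uniform on $[1,2]$.
- Type $B_i$ has probability $\pi\rho_i$. The demand $d_i$ is uniform on $[1,Y+1]$, and all other demands are uniform on $[Y+1,Y+2]$.

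Every firm has the critical fractile $\gamma:=\pi(n-1/2)$.

Suppose that all levels lie in the window. For $j\ne i$, firm $i$ is in stock in type $A_j$, where $\bar d_i\le4$, and is sold out in type $B_j$. In type $A_i$ we have $\bar d_i=d_i$. In type $B_i$ every rival is emptied by its own customers, so $\bar d_i=d_i+\sum_{j\in S_i}(d_j-y_j)$. Therefore
$$F_i(y)-\gamma=\pi\big[H_i(y_i)-\tfrac12+\rho_iP_i(y)\big], \tag{4}$$
where
$$P_i(y)=b_i+\frac1Y\Big(u_i+\sum_{j\in S_i}u_j\Big),\qquad b_i:=1-\frac{1+\frac32|S_i|}{Y}\in(0,1). \tag{5}$$
The same case analysis gives
$$\begin{aligned}P[d_i<y_i]-\gamma&\le\pi\big[H_i(y_i)-\tfrac14\big]&&\text{if }y_i\le Y+1,\\ F_i(y)-\gamma&\ge\pi\big[H_i(y_i)-\tfrac12\big]&&\text{if }y\ge(Y-1)\mathbf 1.\end{aligned} \tag{6}$$
Given the type, $\bar d_i$ is $d_i$ plus an independent term, so Assumption 1 holds. By (4)–(6), Assumption 2 holds with $\ell$ and $L$ just inside the window.

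For Theorem 2 the routes are
$$1\to(2),\qquad2\to(1,3),\qquad3\to(1,2,4),\qquad4\to(2,3).$$
With equal gains and $\rho_i=1/4$, the critical fractile is $0.7$, and the $H_i$ of Appendix D give the equilibrium $(14,14,14,14)$. The mean dynamics spiral away from it.

## V. CONCLUSIONS

Under Assumptions 1 and 2, three is the largest number of firms for which the sales rule reaches equilibrium in every market. With four firms, the total demand data used in [1] do not rescue convergence, and in large markets equilibrium is computationally hard to reach by any method. These results do not rule out slow randomized search such as regret testing [22].

We have not determined whether the sample-quantile rule always converges with exactly three firms. It also remains to find which parametric choice models give convergence for every $n$.

## APPENDIX A: PROOFS OF LEMMA 1 AND PROPOSITION 1

*Proof of Lemma 1.* The period unfolds identically with stock $y_i$ and with unlimited stock until firm $i$ first fails to fill a request. This gives the formula for $s_i$.

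Now give firm $i$ more stock than the total fresh demand, and raise $y_j$ by $\sigma$. By induction over the visits, every request and every unmet quantity weakly decreases, and every remaining stock weakly increases. So firm $j$ sells at most $\sigma$ more, and no other firm sells more. Lost demand is a nonnegative combination of unmet quantities, so total sales weakly increase. Hence firm $i$ sells at most $\sigma$ less. □

*Proof of Proposition 1.* The payoff $\tilde g_i$ is concave in $y_i$, with derivative $(r_i+h_i-\delta_ic_i)(\gamma_i-F_i(y))$, which is positive at $y_i=0$. So the equilibria are the solutions of $F(y)=\gamma$. Assumption 2 places them in $(\ell,L)^n$, and the Poincaré–Miranda theorem provides one.

Rivals who start below $y^*_{-i}$ and use the stated strategies hold $y^*_{-i}$ in every period, whatever firm $i$ does. Its expected discounted profit over $T$ periods is then
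$$c_ix_{i,1}+\sum_{t\le T}\delta_i^{t-1}E\,\tilde g_i(y_{i,t},y^*_{-i})-\delta_i^Tc_iE\,x_{i,T+1}.$$
The choice $y_{i,t}=y_i^*$ maximizes each term of the sum and makes the last term vanish as $T\to\infty$. □

## APPENDIX B: TRACKING THE MEAN DYNAMICS

Here $n$ is arbitrary. By continuity, Assumption 2 still holds with a slightly smaller $\ell'<\ell$, and with $L$ unchanged or replaced by a slightly larger $L'$. Put $Q:=[\ell',L']^n$. The field $f$ points strictly into $Q$, so its flow $\Phi_\tau$ preserves $Q$ for $\tau\ge0$. After renaming constants, we have a.e. near $Q$, for $j\ne i$,
$$0\le-\partial_jf_i\le-\partial_if_i-m,\qquad-\partial_if_i\le K. \tag{7}$$

Let $\mathcal F_t$ be the history before the customers of period $t$ arrive. Since $y_t\ge z_t$, the indicator in (2) equals $I\{\bar d_{i,t}<z_{i,t}\}$. Its conditional mean is $F_i(z_{i,t},y_{-i,t})$. Whenever the positive part in (2) is inactive,
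$$z_{t+1}=z_t+t^{-p}\big(f(z_t)+\xi_t+\Delta_t\big),\qquad|\Delta_t|\le C|y_t-z_t|, \tag{8}$$
where the $\xi_t$ are bounded martingale differences.

Let $t_1=1$, and let $t_{k+1}$ be the least integer with $\sum_{t_k\le t<t_{k+1}}t^{-p}\ge1$. This sum is at most 2, and $t_{k+1}\le Ct_k$. We call $[t_k,t_{k+1})$ block $k$. Put
$$\varepsilon_k:=t_k^{-p/2}+\max_{t_k\le t\le t_{k+1}}\Big|\sum_{t_k\le s<t}s^{-p}\xi_s\Big|,\qquad\mathcal E_k:=\sum_{l\ge k}\varepsilon_l^2.$$

**Lemma 2.** Under Assumptions 1 and 2, with probability one:

1. $y_t,z_t\in Q$ for large $t$, and $|y_t-z_t|=O(t^{-p}\log t)$.
2. For large $k$ and $t_k\le t\le t_{k+1}$, we have $|z_t-\Phi_\tau(z_{t_k})|\le C\varepsilon_k$, where $\tau=\sum_{t_k\le s<t}s^{-p}$.
3. $\mathcal E_1<\infty$. If $p>3/4$, then $\sum_k\sqrt{\mathcal E_k}<\infty$.

*Proof.* The series $\sum_tt^{-p}\xi_t$ converges almost surely. When $z_{i,t}\le\ell$, the drift of $z_{i,t}$ is at least $ct^{-p}$. As the steps vanish and $\sum_tt^{-p}=\infty$, it follows that $\liminf z_{i,t}\ge\ell$. Eventually $y_t\ge\ell'\mathbf 1$, and then the drift is at most $-ct^{-p}$ when $z_{i,t}\ge L$. Hence $\limsup z_{i,t}\le L$.

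The excess $o_t:=y_{i,t}-z_{i,t}$ satisfies
$$o_{t+1}\le(o_t+a_it^{-p}-d_{i,t})^+.$$
By the strong law, it vanishes infinitely often. Choose $\sigma>0$ with $P[d_i\ge\sigma]\ge1/2$. By Borel–Cantelli, for large $t$ the interval $[t,t+2\log_2t]$ contains a period with demand at least $\sigma$. After a late zero, the excess therefore grows to at most $O(t^{-p}\log t)$ before it returns to zero. This proves part 1.

Part 2 follows from (8), part 1 and Gronwall's inequality.

By Doob's inequality, $E\varepsilon_k^2\le C\sum_{t_k\le t<t_{k+1}}t^{-2p}$. Hence $E\,\mathcal E_k\le Ct_k^{1-2p}$, and
$$E\sum_k\sqrt{\mathcal E_k}\le C\sum_kt_k^{1/2-p}\le C\sum_tt^{1/2-2p}.$$
The last sum is finite for $p>3/4$. □

## APPENDIX C: PROOF OF THEOREM 1

If $n=2$, add an isolated third firm. So let $n=3$.

**A curve through the equilibria.** Let $y,y'\in Q$ have the same first coordinate. Applying (7) to the coordinate in which they differ most gives
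$$\max_{i=2,3}|f_i(y)-f_i(y')|\ge m\|y-y'\|_\infty.$$
Together with the Poincaré–Miranda theorem, this shows that for each $\sigma\in[\ell',L']$ there is exactly one point $\chi(\sigma)\in Q$ with first coordinate $\sigma$ and $f_2=f_3=0$. The same inequality shows that $\chi$ is Lipschitz, with constant depending only on $m$ and $K$, and that $\hat y:=\chi(y_1)$ satisfies
$$|y-\hat y|\le C|f(y)|. \tag{9}$$
Every equilibrium lies on $\chi$.

**Lemma 3.** There is a continuous $W:Q\to\mathbb R$ such that, for all $y,y'\in Q$ and $\tau\ge0$,
$$\begin{aligned}W(\Phi_\tau y)&\le W(y)-\tfrac12\int_0^\tau|f(\Phi_sy)|^2\,ds,\\ |W(y')-W(y)|&\le C|y'-y|\,\big(|f(y)|+|y'-y|\big).\end{aligned} \tag{10}$$

*Proof.* Suppose first that $f$ is smooth. Then so is $\chi$, by the implicit function theorem. All constants below depend only on $m$ and $K$.

*Step 1: volume contraction.* This step holds for every $n$. Let $J=Df$ along a trajectory, and let $\nu$ be the cross product of $n-1$ solutions of $\dot v=Jv$. Then $\dot\nu=(\operatorname{tr}J)\nu-J^\top\nu$, that is,
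$$\dot\nu_k=\sum_{i\ne k}(J_{ii}\nu_k-J_{ik}\nu_i).$$
By (7), $J_{ii}+|J_{ik}|\le-m$ for $i\ne k$. Considering a coordinate of largest modulus, we obtain
$$\|\nu(\tau)\|_\infty\le e^{-(n-1)m\tau}\|\nu(0)\|_\infty. \tag{11}$$

*Step 2: an almost closed form.* Let $\omega:=\sum_if_i\,dy_i$, and let $\omega_T:=\Phi_T^*\omega$ be its pullback. We have $d\omega(v,v')=\operatorname{curl}f\cdot(v\times v')$, and each entry of the curl has modulus at most $K$. Since $d\omega_T=\Phi_T^*d\omega$, inequality (11) gives
$$|d\omega_T(v,v')|\le3Ke^{-2mT}|v|\,|v'|.$$

*Step 3: integrating from the curve.* Let $V(y)$ be the integral of $\omega_T$ along $\chi$ from $\chi(\ell')$ to $\hat y$, and then along the segment from $\hat y$ to $y$. Put $\Lambda_s(y):=(1-s)\hat y+sy$. The homotopy formula for differential forms gives $dV=\omega_T-\beta$, where
$$\beta_y(v)=\int_0^1(d\omega_T)_{\Lambda_s(y)}\big(y-\hat y,\ D\Lambda_s(y)v\big)\,ds.$$
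By Step 2 and (9), $|\beta_y(v)|\le Ce^{-2mT}|f(y)|\,|v|$, with $C$ independent of $T$. Fix $T$ so that $Ce^{-2mT}\le1/2$.

*Step 4: the function.* Define
$$W(y):=\int_0^T|f(\Phi_sy)|^2\,ds-V(y).$$
Since $D\Phi_T(y)f(y)=f(\Phi_Ty)$, we have $\omega_T(f)=|f\circ\Phi_T|^2$. Therefore
$$\nabla W\cdot f=|f\circ\Phi_T|^2-|f|^2-\omega_T(f)+\beta(f)=-|f|^2+\beta(f)\le-\tfrac12|f|^2.$$
For $s\le T$ we have $|f(\Phi_sy)|\le C|f(y)|$ and $\|D\Phi_s\|\le C$. Hence $\omega_T$, $\beta$ and the gradient of the integral are all bounded by $C|f|$. So $|\nabla W|\le C|f|$, and (10) follows.

*Step 5: Lipschitz fields.* Mollifications of $f$ satisfy (7) with the same constants, and fine enough ones point into $Q$. The corresponding functions $W$ satisfy (10) with a common constant. Normalize them to vanish at a fixed point of $Q$. By Arzelà–Ascoli, a subsequence converges uniformly. The fields converge uniformly, and so do the flows on bounded time intervals. Hence the limit satisfies (10). □

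**Proof of part 1.** Put $W_k:=W(z_{t_k})$ and $\varphi_k:=|f(z_{t_k})|$. For $s\le2$, the quantity $|f(\Phi_sy)|$ lies between two fixed positive multiples of $|f(y)|$. By Lemmas 2 and 3, for large $k$,
$$W_{k+1}\le W_k-c\varphi_k^2+C\varepsilon_k(\varphi_k+\varepsilon_k)\le W_k-\tfrac c2\varphi_k^2+C'\varepsilon_k^2.$$
Since $W$ is bounded and $\mathcal E_1<\infty$, the sequence $W_k$ has a limit $W_\infty$, and
$$R_k:=\sum_{l\ge k}\varphi_l^2\le C(W_k-W_\infty+\mathcal E_k)<\infty. \tag{12}$$

Throughout block $k$ and at its endpoint, $|z_t-z_{t_k}|$ and $|f(y_t)|$ are at most $C(\varphi_k+\varepsilon_k)$. Thus $f(y_t)\to0$, so $y_t$ approaches the set of equilibria. Moreover, $\sum_tt^{-p}|f(y_t)|^2<\infty$.

On $Q$, best responses lie in $[\ell',L']$ and each $\tilde g_i$ is strongly concave in $y_i$. Hence $\mathrm{gap}(y)\le C|f(y)|^2$. Kronecker's lemma gives the bound $o(T^p)$.

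**Proof of part 2.** The steps of $z_t$ vanish, so its limit set is compact and connected. This set consists of equilibria, so it equals $\chi([\sigma_1,\sigma_2])$ for some $\sigma_1\le\sigma_2$. It is also the limit set of $z_{t_k}$, so $W=W_\infty$ on it.

Suppose that $\sigma_1<\sigma_2$. Whenever $z_{1,t_k}\in[\sigma_1,\sigma_2]$, we have $W(\hat z_{t_k})=W_\infty$. Then (9) and (10) give
$$W_k-W_\infty\le C\varphi_k^2=C(R_k-R_{k+1}).$$
Substituting in (12) yields $R_{k+1}\le\theta^2R_k+\mathcal E_k$ for a constant $\theta<1$. Hence
$$\sqrt{R_{k+1}}\le\theta\sqrt{R_k}+\sqrt{\mathcal E_k}.$$
Start at a block $k_0$. As long as $z_{1,t_k}$ remains in $[\sigma_1,\sigma_2]$, the total displacement is at most
$$C\sum_k(\varphi_k+\varepsilon_k)\le C'\Big(\sqrt{R_{k_0}}+\sum_{k\ge k_0}\sqrt{\mathcal E_k}\Big).$$
By Lemma 2, the right side tends to zero as $k_0\to\infty$.

Choose a large $k_0$ with $z_{1,t_{k_0}}$ close to the midpoint of $[\sigma_1,\sigma_2]$. Then $z_{1,t}$ stays in the middle half of this interval forever. This is impossible, because $\sigma_1$ is a limit point. Hence $z_t$ converges, and so does $y_t$. □

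## APPENDIX D: PROOF OF THEOREM 2

**Lemma 4.** Let $p\in(1/2,1]$ and $\operatorname{Re}\mu>0$. Let $w_t$ be complex and $\mathcal F_t$-measurable. Let $\xi_t$ be uniformly bounded and $\mathcal F_{t+1}$-measurable, with $E[\xi_t|\mathcal F_t]=0$ and $E[|\xi_t|^2|\mathcal F_t]\ge c>0$. Let $\Omega$ be an event on which $w_t$ is bounded and, for large $t$,
$$w_{t+1}=w_t+t^{-p}(\mu w_t+\xi_t+\Delta_t),\qquad\Delta_t=o(t^{-p/2}).$$
Then $P[\Omega]=0$.

*Proof.* Put $k_{t,s}:=s^{-p}\big/\prod_{l=t}^s(1+\mu l^{-p})$. Solving backward, we have on $\Omega$, for large $t$,
$$w_t=-\sum_{s\ge t}k_{t,s}(\xi_s+\Delta_s). \tag{13}$$
Telescoping gives $\sum_s|k_{t,s}|\le1/\operatorname{Re}\mu$. Also $|k_{t,s}|\le t^{-p}$, and $|k_{t,s}|\ge ct^{-p}$ for $s\le t+t^p$. So $\sum_s|k_{t,s}|^2$ has exact order $t^{-p}$.

Let $X_t:=t^{p/2}\sum_{s\ge t}k_{t,s}\xi_s$. Given $\mathcal F_t$, it has mean zero and second moment at least some $c_1>0$. Its conditional fourth moment is bounded, by Burkholder's inequality. Put $Z_t:=X_t+t^{p/2}w_t$. Then
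$$E[|Z_t|^2|\mathcal F_t]\ge c_1+t^p|w_t|^2,\qquad E[|Z_t|^4|\mathcal F_t]\le C(1+t^{2p}|w_t|^4).$$
The Paley–Zygmund inequality gives $P[|Z_t|^2\ge c_1/2\mid\mathcal F_t]\ge c_2>0$.

Let $\Omega_N$ be the event that $|Z_t|^2<c_1/2$ for all $t\ge N$. Then $P[\Omega_N|\mathcal F_t]\le1-c_2$ for $t\ge N$, so $P[\Omega_N]=0$ by Lévy's zero–one law. By (13), $Z_t\to0$ on $\Omega$. Thus $\Omega\subset\bigcup_N\Omega_N$ up to a null set. □

**The market.** Use the routes of Section IV-C. Then $u_i+\sum_{j\in S_i}u_j=(M_0u)_i$, where
$$M_0=\begin{pmatrix}1&1&1&0\\1&1&1&1\\0&1&1&1\\0&0&1&1\end{pmatrix}.$$
Choose the $\rho_i$ so that $a_i\rho_i$ does not depend on $i$. Let $H_i(Y)=\frac12-\rho_ib_i\in[\frac14,\frac12]$, and let $H_i$ have slope $\rho_i/(10Y)$ near $Y$. By (4), $y^*:=Y\mathbf 1$ is an equilibrium, and near it
$$F_i(y)-\gamma=\lambda_i(Mu)_i,\qquad M:=M_0+\tfrac1{10}\mathrm{Id},\qquad\lambda_i:=\pi\rho_i/Y. \tag{14}$$

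The principal minors of $M_0$ of order two are $0,0,0,1,1,1$. Those of order three all vanish, and $\det M_0=1$. Every equilibrium lies in the window, so by (4) it satisfies $(M_0+D)u=0$ for some nonnegative diagonal matrix $D$. Expansion in principal minors gives $\det(M_0+D)\ge1$. So the equilibrium is unique.

The characteristic polynomial of $M_0$ is $s^2(s-1)(s-3)+1$. It has a root in $(1.3,2)$, a root in $(2.9,3)$, and no negative root. The four roots sum to 4, so the other two are complex conjugates with real part below $-0.1$. Thus $M$ has two distinct real eigenvalues above $1.4$ and a complex pair with negative real part. Let $\vartheta$ be a left eigenvector for one of this pair.

**Reduction to the equilibrium.** Suppose that $y_t$ converges. All demands are at least 1, so $x_{i,t+1}\le(y_{i,t}-1)^+$. Eventually, therefore, $y_t=z_t$ under (2), and $y_{t+1}=q_t$ under (3).

Under (2), the limit is a zero of $f$, by Lemma 2. Under (3), the martingale strong law shows that firm $i$'s empirical cdf converges to the continuous cdf of $\bar d_i$ at the limit, so again $F=\gamma$ there. It suffices to show that $\Omega:=\{y_t\to y^*\}$ is null.

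**The noise.** Under both rules, the noise will be a fixed nonsingular diagonal multiple of the centered vector of indicators $I\{\bar d_{i,t}<\sigma_i\}$. The thresholds $\sigma_i$ are $z_{i,t}$ under (2) and $Y$ under (3).

Suppose that the levels and thresholds are near $Y$. Given type $A_i$, the $i$-th indicator has variance bounded away from zero and the others are constant. Hence the conditional covariance of the noise is at least $c\,\mathrm{Id}$. In all other periods, we redefine the noise by evaluating it at $y^*$. On $\Omega$ this changes only finitely many terms.

**The sales rule.** On $\Omega$, by (14), eventually
$$u_{t+1}=u_t+t^{-p}(-\lambda Mu_t+\xi_t),$$
where $\lambda=a_i\lambda_i$ does not depend on $i$. Lemma 4 applied to $w_t=\vartheta u_t$ gives $P[\Omega]=0$.

**The sample-quantile rule.** Put $\kappa_i:=1.1\lambda_i$, and define
$$v_{i,t+1}:=\frac1{\kappa_it}\sum_{k\le t}\big(\gamma-I\{\bar d_{i,k}\le Y\}\big).$$
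By (14), on $\Omega$ and for large $t$,
$$v_{t+1}=v_t+\frac1t\Big(-\frac{M}{1.1}v_t+\xi_t+\Delta_t\Big),\qquad|\Delta_t|\le C|u_t-v_t|. \tag{15}$$
We show that $\Delta_t=o(t^{-1/2})$ on $\Omega$. Let
$$N_{i,t}(\sigma):=\sum_{k\le t}\big(I\{\bar d_{i,k}\le\sigma\}-F_i(\sigma,y_{-i,k})\big).$$
The martingale $N_{i,t}(\sigma)-N_{i,t}(Y)$ has bounded increments, with conditional variance at most $K|\sigma-Y|$. Apply Freedman's inequality [23] on a grid of mesh $1/t$, and then Borel–Cantelli. Between grid points the counts are monotone and the compensator changes by at most $K$. Hence, almost surely and uniformly over the window,
$$|N_{i,t}(\sigma)-N_{i,t}(Y)|=O\big(\sqrt{t|\sigma-Y|\log t}+\log t\big).$$

There are almost surely no ties, so $\gamma t+O(1)$ of the observations are at most $q_{i,t}$. The number that are at most $Y$ is $\gamma t-\kappa_itv_{i,t+1}$. On $\Omega$, (14) applies to all but finitely many periods. Subtracting the two counts therefore gives
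$$\kappa_itv_{i,t+1}=\kappa_itu_{i,t+1}+N_{i,t}(q_{i,t})-N_{i,t}(Y)+O(1).$$
It follows that
$$|u_t-v_t|=O\Big(\sqrt{\frac{|u_t|\log t}{t}}+\frac{\log t}t\Big). \tag{16}$$
In particular, $v_t\to0$ and $\Delta_t=O(t^{-1/3})$.

The series $\sum_ss^{-2/3}\xi_s$ converges almost surely. By summation by parts, $\zeta_t:=\sum_{s\ge t}\xi_s/s=O(t^{-1/3})$. The bounded sequence $\tilde v_t:=v_t+\zeta_t$ satisfies
$$\tilde v_{t+1}=\tilde v_t+\frac1t\Big(-\frac M{1.1}\tilde v_t+O(t^{-1/3})\Big).$$
Diagonalize $M$. The two real eigenvalues of $M/1.1$ exceed 1, so forward iteration shows that their components are $O(t^{-1/3})$. Backward iteration as in (13) gives the same bound for the other two components.

Thus $v_t$, and hence $u_t$, is $O(t^{-1/3})$. Now (16) gives $\Delta_t=o(t^{-1/2})$. Lemma 4 with $p=1$ and $w_t=\vartheta v_t$ applies to (15), and $P[\Omega]=0$. □

## APPENDIX E: PROOF OF THEOREM 3

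Rescaling $v$, we may assume that $v\cdot\psi(v)<0$ for $|v|\ge1/4$.

Let $G$ be the Gram matrix of $n$ unit vectors in the plane with distinct angles in $(0,\pi/2)$. It is positive semidefinite of rank two. Its diagonal entries are 1, and its other entries lie in $(0,1)$. Let the columns of $U$ be an orthonormal basis of $\ker G$.

**A decomposition.** Fix $i$. For $\alpha\in(0,1)^{n-1}$, put $l_\alpha(u):=u_i+\sum_{j\ne i}\alpha_ju_j$. As $\alpha$ ranges over any open set, the powers $l_\alpha^k$ span the homogeneous polynomials of degree $k$. Indeed, a linear functional that annihilates them gives a polynomial in $\alpha$ vanishing on that set. Its coefficients are nonzero multiples of the values of the functional on the monomials.

So there are a finite set $\mathcal A\subset(0,1)^{n-1}$ and univariate polynomials $\phi_\alpha$ with
$$\frac1{|\mathcal A|}\sum_{\alpha\in\mathcal A}\phi_\alpha(l_\alpha(u))=-\big(U\psi(U^\top u)\big)_i-u_i.$$
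We take $\mathcal A$ symmetric about $(G_{ij})_{j\ne i}$. The average of the forms $l_\alpha(u)$ is then $(Gu)_i$.

**The market.** Modify the market of Section IV-C, with $\rho_i=1/4$, as follows. Nobody switches in the periods of type $A_i$. In a period of type $B_i$, draw $\alpha$ uniformly from $\mathcal A$. The rivals' demands are as before. A fraction $\alpha_j$ of firm $j$'s unmet demand goes to firm $i$, and all other unmet demand is lost. Set
$$d_i:=Y+X-\sum_{j\ne i}\alpha_j(d_j-Y).$$
Given $\alpha$, the variable $X$ is independent of the $d_j$ and has a bounded density on $[-n-1,n+1]$. On $[-n,n]$ its cdf is $\frac12+\frac1{4n}(s+\eta\phi_\alpha(s))$. Such a law exists for small $\eta>0$, and $d_i>0$.

In the window, $\bar d_i<y_i$ in such a period exactly when $X<l_\alpha(u)$. Hence (4) and (6) hold with
$$P_i=\tfrac12+\tfrac1{4n}\big(Gu-\eta U\psi(U^\top u)-\eta u\big)_i.$$
Assumptions 1 and 2 follow as before.

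Let $H_i(Y+s)=\frac38+\frac{\eta s}{16n}$ for $|s|\le1/2$, and let $H_i$ be linear on the two remaining parts of the window. With $v:=U^\top u$ and $c:=1/(20n^2)$, equation (4) becomes
$$f=-c\,\big[Gu-\eta U\psi(v)+B(u)\big].$$
Here $B_i(u)$ vanishes when $|u_i|\le1/2$ and has the sign of $u_i$ otherwise.

**The dynamics.** For small $\eta$, we have $u\cdot f<0$ at all points of $Q$ with $|u|\ge1/3$. If $|v|\ge1/4$, this follows from $v\cdot\psi(v)<0$. Otherwise $u$ is bounded away from $\ker G$, and the term $u^\top Gu$ dominates.

So every trajectory in $Q$ enters the ball $|u|\le1/3$ within a bounded time and stays there. In this ball $B=0$, the component of $u$ orthogonal to $\ker G$ decays exponentially, and $\dot v=c\eta\,\psi(v)$.

Take $\Sigma:=Y\mathbf 1+\ker G$ and $\Pi y:=U^\top u$. Part 1 follows, since all zeros of $\psi$ have $|v|<1/4$. By Lemma 2, $z_t$ follows the flow over any fixed number of blocks with vanishing error. So $z_t$ and $y_t$ approach $\Sigma\cap\{|u|\le1/3\}$. Multiplying (8) by $U^\top$ gives part 2, with constant $c\eta$. □

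## APPENDIX F: PROOF OF THEOREM 4

A threshold game consists of a loopless directed graph on a vertex set $V$ and a threshold $\theta\in(0,1)$. For $x\in[0,1]^V$, let $\sigma_v$ be the sum of $x_w$ over the in-neighbors $w$ of $v$. The vector $x$ is an $\epsilon$-equilibrium if, for all $v$,
$$\sigma_v>\theta+\epsilon\ \Rightarrow\ x_v\le\epsilon,\qquad\sigma_v<\theta-\epsilon\ \Rightarrow\ x_v\ge1-\epsilon.$$
For some constant $\epsilon>0$, finding one is PPAD-hard [21, Theorem 4.7].

Create $N:=\lceil5/\epsilon\rceil$ firms for each vertex, so that $n=N|V|$. Choose the routes so that, for a copy $i$ of $v$, the set $S_i$ consists of all copies of the in-neighbors of $v$. Use the market of Section IV-C with $\rho_i=1/4$, so that $\pi=4/(5n)$. Put $\eta:=1/(4n)$ and
$$k_i:=\frac12-\frac{b_i}4-\frac{N\theta}{8Y}\in\Big(\frac18,\frac12\Big).$$
Let $H_i(Y+s)$ interpolate linearly between the values
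$$0,\quad\tfrac18,\quad k_i,\quad k_i+\tfrac1{8Y},\quad\tfrac78,\quad1\qquad\text{at}\qquad s=-1,\ -\eta,\ 0,\ \tfrac12,\ \tfrac12+\eta,\ 1.$$
This market can be written down in polynomial time.

Suppose that $|F_i(y)-\gamma|\le1/(30n^2)$ for all $i$. By (6) and monotonicity, every $u_i>-\eta$, and then every $u_i<\frac12+\eta$. So (4) applies.

Put $\Theta_i:=4Y(F_i(y)-\gamma)/\pi$. Then $|\Theta_i|\le5n(3n+2)/(30n^2)<1$. Writing $T_i:=\sum_{j\in S_i}u_j-N\theta/2$, we get from (4) and (5)
$$u_i\ge0\ \Rightarrow\ \Theta_i\ge T_i,\qquad u_i\le\tfrac12\ \Rightarrow\ \Theta_i\le T_i+1. \tag{17}$$

Clip each $u_i$ to $[0,1/2]$, and let $x_v$ be twice the average of the clipped values over the copies of $v$. For a copy $i$ of $v$,
$$\big|T_i-\tfrac N2(\sigma_v-\theta)\big|\le n\eta=\tfrac14.$$
If $\sigma_v>\theta+\epsilon$, then $T_i>2$. By (17), $u_i<0$ for every copy, so $x_v=0$. If $\sigma_v<\theta-\epsilon$, then $T_i<-2$. By (17), $u_i>1/2$ for every copy, so $x_v=1$. Thus $x$ is an $\epsilon$-equilibrium. □
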